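# Distributed Synthesis for State-Aware Specifications

Claude

*Autonomous unpublished manuscript*

**Abstract.** To synthesize distributed systems from PROMPT-LTL assume-guarantee specifications, Jacobs, Tentrup, and Zimmermann let the specification automaton see the states of the implementation, whose number is fixed in advance. We ask for which state-aware specifications the existence of a finite-state implementation of *any* size is decidable. Errors are described by automata that store states in registers. With one register and equality tests on global states, realizability is decidable for all synchronous architectures without information forks. For a single process, synchronous or asynchronous, it is ExpTime-complete and exponentially many states suffice. If the local states of each process can also be tested for equality, the information fork criterion fails: provided that every process has an output, synchronous realizability is decidable if, and only if, all processes read the same environment signals. A second register or disequality tests lead to undecidability already for one process with one input bit and one output bit. Finally, decidability for fork-free synchronous architectures extends to tests for strongly connected patterns on any number of global states.

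## 1 Introduction

Reactive synthesis constructs a finite-state implementation from a specification of its behavior. In the distributed version, several processes have to be constructed, each of which sees only some of the signals. Pnueli and Rosner showed that this problem is undecidable for LTL [21]. Finkbeiner and Schewe identified the obstacle: the synchronous problem is decidable unless the architecture has an *information fork*, that is, two processes that can each learn something about the environment that the other cannot [8]. Bounded synthesis [9] applies to all architectures. It asks a constraint solver for an implementation with a given number of states and raises this number until it succeeds.

Jacobs, Tentrup, and Zimmermann [14] carried these results over to PROMPT-LTL, the extension of LTL by eventualities with an unspecified time bound [17]. In the synchronous case, they add a process without inputs that colors the traces, and they observe that this process never creates a fork. In the asynchronous case, they need assume-guarantee specifications, whose counterexamples are paths on which certain states repeat. Bounded synthesis can detect such repetitions: as the state space is known, the specification automaton may simply read the current state. They call such automata *state-aware*.

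This device expresses much more than it was made for. It can forbid cycles of a given shape, or require that a command followed by *undo* restores the very same state. These are properties of machines, and two machines with the same behavior may differ on them. However, a state-aware automaton is defined for one state space at a time, which yields only a semi-decision procedure. This raises a question that, to our knowledge, has not been asked: *which kinds of state-awareness can be handled without bounding the number of states, and does the information fork criterion still apply?*

### 1.1 Our Contributions

To describe a specification for all state spaces at once, we use automata that search an implementation for an error and may store its states in registers. The automata built in [14] need one register and equality tests on global states.

We show that every specification of this kind reduces to an ordinary ω-regular one, with a polynomial increase in the number of automaton states, as long as one process reads all environment signals that any process reads. That process announces which cycles pass through the current state. An ω-regular condition checks that the unannounced cycles are avoidable, and an exponentially large counting device then avoids them all. Hence, realizability is decidable for fork-free synchronous architectures. For a single process, synchronous or asynchronous, it is ExpTime-complete and bounded synthesis can be stopped at an exponential bound.

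In a distributed system, it is equally natural to compare the *local* states of a process. Here the fork criterion fails. In a fork-free synchronous architecture in which every process has an output, adding such tests preserves decidability exactly when each tested process reads all environment signals that any process reads. In particular, the coloring process of [14] is no longer harmless: a single process with an input and an output, together with a process without inputs, is an undecidable architecture.

The other two restrictions are needed as well. Disequality tests, or a second register, give undecidability in every synchronous architecture in which some process has an environment input and an output. On the other hand, fork-free synchronous architectures remain decidable if we add tests for strongly connected patterns, which compare arbitrarily many global states at once.

### 1.2 Related Work

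Bounded cycle synthesis [7] also constrains the structure of the implementation, again under a size bound. Register automata [16] have been used as specifications for synthesis (see, e.g., [5]), but there the registers hold input and output data.

The closest decidability results concern finite models. Gutiérrez-Basulto et al. [11] show that it is 2ExpTime-complete whether an $\mathcal{ALC}$ ontology has a finite model avoiding given conjunctive regular path queries. For one fully informed process, forbidding cycles or patterns is essentially an instance of their problem, and we do not claim decidability in that special case as new. Like them, we mark matches of subpatterns by fresh labels. Bednarczyk and Swoboda [2] use cactus-shaped structures to obtain partial results on finite satisfiability of PDL with loops. Neither work restricts what a process can see. For that, we need a reduction to conditions on traces. Bisimulation-invariant MSO properties of finite systems are regular [4], but our specifications are not invariant.

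Comparing local states resembles a knowledge operator. Van der Meyden and Wilke [19] show that synthesis from perfect-recall epistemic specifications is undecidable for one informed and one blind agent, but decidable in hierarchical systems if knowledge occurs only positively. Our local tests correspond to positive occurrences and still cause undecidability.

Fijalkow et al. [6] proved that PROMPT-LTL assume-guarantee synthesis for one fully informed synchronous process is 2ExpTime-complete. The finite-state problem of [14] appears below as an application. Our algebraic tools build on work of Le Saëc, Pin, and Weil [18], Jecker [15], Almeida and Costa [1], and Henckell, Rhodes, and Steinberg [13].

### 1.3 Structure

Section 2 defines state-aware specifications. Sections 3 and 4 solve the one-register case for synchronous and asynchronous systems. Section 5 treats the four extensions, and Section 6 concludes.

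## 2 State-Aware Specifications

**Distributed systems.** An *architecture* $\mathcal A$ consists of an environment and a finite nonempty set of processes. The environment has a finite set $O_{\mathit{env}}$ of output signals, and each process $p$ has finite sets $I_p$ of inputs and $O_p$ of outputs. The output sets are pairwise disjoint, and every input is an output of the environment or of another process. Let $O=\bigcup_p O_p$ and $\Sigma=2^{O\cup O_{\mathit{env}}}$.

An *implementation* gives each process $p$ a finite state set $S_p$, an initial state, a transition function $\Delta_p\colon S_p\times 2^{I_p}\to S_p$, and a labeling $l_p\colon S_p\to 2^{O_p}$. Its *global system* $\mathcal S$ has the tuples $s=(s_p)_p$ as states, with $\mathrm{out}(s)=\bigcup_p l_p(s_p)$. For each $i\subseteq O_{\mathit{env}}$, an edge labeled $\sigma=\mathrm{out}(s)\cup i$ leads from $s$ to $(\Delta_p(s_p,\sigma\cap I_p))_p$. We keep only the states reachable from the initial state $s^0$.

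We write $s\cdot w$ for the end of the path from $s$ labeled $w$, if there is one. A *trace* is the label of an infinite path from $s^0$. A *cycle at $s$* is a nonempty word $v$ with $s\cdot v=s$; it need not be simple.

**Information forks.** Two processes $p\ne p'$ form a fork if $p$ reads a signal outside $I_{p'}$, $p'$ reads a signal outside $I_p$, and the senders of both signals are reachable from the environment via signals outside $I_p\cup I_{p'}$. The sender may be the environment itself. An architecture without a fork is *weakly ordered*.

**Theorem 1** ([8]). *Given a weakly ordered architecture and a nondeterministic Büchi automaton $\mathcal N$ over $\Sigma$, one can decide whether some implementation has no trace in $L(\mathcal N)$, and construct one if so.*

Call a process *best informed* if it reads every environment output that any process reads. In a weakly ordered architecture, the sets $I_p\cap O_{\mathit{env}}$ form a chain, so there is a best informed process. Adding or deleting signals that nobody reads does not create a fork.

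**Definition 1.** A *$d$-register automaton* $\mathcal E$ has a finite set $Q$ of control states, an initial control state, and finitely many transitions, some of which are accepting. It runs on a global system. A configuration consists of a current state $s$, a control state, and one state in each register. Initially, the current state and all registers are $s^0$. Each transition carries one of these instructions:

- $\mathsf{step}\,\gamma$, for $\gamma\subseteq\Sigma$, moves along an edge with label in $\gamma$.
- $\mathsf{check}\,\gamma$, for $\gamma\subseteq 2^O$, is enabled if $\mathrm{out}(s)\in\gamma$.
- $\mathsf{store}_j$ writes $s$ to register $j$.
- $\mathsf{eq}_j$ is enabled if register $j$ holds $s$, and $\mathsf{neq}_j$ if it does not.
- $\mathsf{eq}_j^p$ is enabled if $s$ and the state in register $j$ have the same $p$-component.

Only $\mathsf{step}$ changes the current state. An *error* is an infinite run with infinitely many accepting transitions. An implementation *satisfies* $\mathcal E$ if there is no error on its global system, and $\mathcal E$ is *realizable* in $\mathcal A$ if some implementation satisfies it.

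Guards are given by propositional formulas, and we drop $j$ if $d=1$. To *report an error* means to enter an accepting loop that is always enabled. The union of two automata chooses one of them initially. An *equality automaton* uses no comparison other than $\mathsf{eq}_j$.

An automaton without registers is *plain*. A plain automaton with $n$ states translates into a Büchi automaton with $O(n)$ states that accepts some trace of $\mathcal S$ exactly when there is an error. Indeed, a sequence of checks can be evaluated on the next letter, which displays the current output, and an infinite accepting sequence of checks leads to an accepting sink.

If the state space is fixed, register contents can be moved into the control state. Dualizing then gives a state-aware universal co-Büchi automaton in the sense of [14]. Thus, realizability is always semi-decidable.

**Example 1.** A one-register equality automaton can walk to any state, store it, take an odd number of steps, test $\mathsf{eq}$, and report an error. An implementation with one state violates this specification. Its product with a counter modulo two has the same traces and satisfies it.

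**Example 2.** A system satisfies a pair $\langle\varphi,\psi\rangle$ of PROMPT-LTL formulas if for every $k$ there is an $l$ such that each trace satisfying $\varphi$ with bound $k$ satisfies $\psi$ with bound $l$. By [17] and [14, Section 4.3], one can construct a Büchi automaton of exponential size, reading two additional colors $r,r'$, with the following property. A global system violates $\langle\varphi,\psi\rangle$ if, and only if, its product with this automaton has an accepting path on which, between any two consecutive changes of $r'$, some vertex repeats with a change of $r$ in between.

A vertex consists of a global state, the colors, and an automaton state. The first component fits into a register and the others into the control state. So $\langle\varphi,\psi\rangle$ is equivalent to a one-register equality automaton of exponential size.

## 3 Synchronous Distributed Synthesis

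Environment outputs that nobody reads do not influence the states. In decidability proofs, we therefore delete them and project them existentially from the guards. A best informed process then reads all of $O_{\mathit{env}}$.

An *observer* $\mathcal D$ is a complete deterministic finite automaton over $\Sigma$ without acceptance condition. The reachable product $\mathcal S\times\mathcal D$ has the same traces as $\mathcal S$.

**Lemma 1.** *Let $p$ read all of $O_{\mathit{env}}$, let $\mathcal S$ be a global system, and let $\mathcal D$ be an observer. By changing only the machine of $p$, one obtains an implementation whose global system is isomorphic to $\mathcal S\times\mathcal D$ and in which the state of $p$ determines the global state.*

*Proof.* Give $p$ the states of $\mathcal S\times\mathcal D$. In state $(s,d)$, it outputs $l_p(s_p)$, reads the environment output $i$, and follows the edge labeled $\mathrm{out}(s)\cup i$. By induction, every other process $p'$ is in state $s_{p'}$ at that time. ∎

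In particular, $p$ can emit any function of the global state on additional outputs.

### 3.1 Avoidable Cycles

We first determine which cycles an observer can remove.

In a finite monoid $M$, write $x\le_J y$ if $x\in MyM$. Let $<_J$ and $\equiv_J$ be the associated strict order and equivalence. We use two standard facts: every element has an idempotent power, and $xy\equiv_J y$ implies $y\in Mxy$. The *regular length* of $M$ is the largest number of idempotents in a strict $<_J$-chain.

Without the size bound, the next lemma follows from the theorem of Le Saëc, Pin, and Weil on idempotent stabilizers [18].

**Lemma 2.** *Let $\mu\colon\Sigma^*\to M$ be a morphism to a finite monoid of regular length $h$. There is an observer with at most $(2|M|)^{2h}$ states in which $\mu(v)$ is idempotent for every cycle $v$.*

*Proof.* Let $I\subseteq M$ be downward closed under $\le_J$. The observer $\mathcal D_I$ has states $M\times\{0,1\}$ and starts in $(1,0)$. On the letter $\sigma$, it moves from $(x,b)$ to $(x\mu(\sigma),b)$ if $x\mu(\sigma)\notin I$. Otherwise, it *resets* to $(1,1-b)$. Every cycle $v$ at $(x,b)$ satisfies

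$$\mu(v)\in I\qquad\text{or}\qquad x\mu(v)=x\notin I. \tag{1}$$

Indeed, without a reset the second alternative holds. If there is a reset, there are at least two. The infix read from one reset to the next has its image in $I$, and hence so does $v$.

Let $I_j$ contain those $x$ for which there are idempotents $e_1>_J\dots>_Je_j\ge_Jx$. Define $I'_j$ in the same way, but with $e_j>_Jx$. Our observer is the product of all $\mathcal D_{I_j}$ and $\mathcal D_{I'_j}$ with $1\le j\le h$.

Let $v$ be a cycle, let $y=\mu(v)$, and let $e$ be the idempotent power of $y$. Take $j$ maximal with $e\in I_j$. Then $e\notin I_j'$, as otherwise $e$ would extend the chain. Every element strictly below $e$ lies in $I'_j$.

Apply (1) to $I_j$. The second alternative would give $x=xe\in I_j$, which contradicts $x\notin I_j$. So $y\in I_j$. Since $e\le_J y$ and $e\notin I'_j$, we get $y\equiv_J e$.

Now apply (1) to $I'_j$. The first alternative would give $e\in I'_j$. So there is an $x\notin I'_j$ with $xy=x$. Then $x=xe\le_Je$, and therefore $x\equiv_Je$.

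Hence $xy=x\equiv_J y$, so $y=zx$ for some $z$. This yields $y^2=zxy=zx=y$. ∎

**Lemma 3.** *Let $\mathcal K$ be a nondeterministic finite automaton with $n$ states. One can construct a Büchi automaton $\mathcal K^\infty$ with $O(n^6)$ states and an observer $\mathcal D_{\mathcal K}$ with $2^{O(n^4)}$ states such that, for every global system $\mathcal S$:*

1. *If $\mathcal S$ has no cycle in $L(\mathcal K)$, then it has no trace in $L(\mathcal K^\infty)$.*
2. *If $\mathcal S$ has no trace in $L(\mathcal K^\infty)$, then $\mathcal S\times\mathcal D_{\mathcal K}$ has no cycle in $L(\mathcal K)$.*

*Proof.* Let $\mu(v)$ be the set of pairs of states of $\mathcal K$ connected by a run on $v$. This is a morphism to the monoid of Boolean $n\times n$ matrices, which has $2^{n^2}$ elements and regular length $(n^2+n+2)/2$ [15, Theorem 2]. Lemma 2 yields $\mathcal D_{\mathcal K}$.

Let $\mathcal K^\infty$ accept the words $uv_1v_2\cdots$, with all $v_t$ nonempty, for which there are an initial state $i$, a state $m$, and a final state $f$ such that

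$$(i,m),\ (m,m),\ (m,f)\in\mu(v_t)\qquad\text{for all }t.$$

It guesses $i,m,f$ and the factorization, and runs three copies of $\mathcal K$ on each factor.

For item 1, suppose that such a word is a trace. Some state of $\mathcal S$ occurs at infinitely many factor boundaries, so some $v_t\cdots v_{t'}$ with $t<t'$ is a cycle. The automaton $\mathcal K$ accepts it through $i,m,\dots,m,f$.

For item 2, let $v\in L(\mathcal K)$ be a cycle at the state of $\mathcal S\times\mathcal D_{\mathcal K}$ reached by $u$. Then $\mu(v)$ is idempotent, and in particular transitive. Choose $i$ initial and $f$ final with $(i,f)\in\mu(v)=\mu(v)^{n+2}$. Among the $n+1$ inner states of a witnessing sequence, some state $m$ repeats. By transitivity, $(i,m),(m,m),(m,f)\in\mu(v)$. Thus, the trace $uv^\omega$ is in $L(\mathcal K^\infty)$. ∎

### 3.2 Eliminating the Register

**Theorem 2.** *Let the process $p$ of $\mathcal A$ read all of $O_{\mathit{env}}$, and let $\mathcal E$ be a one-register equality automaton with $n$ states. Let $\mathcal A^X$ be obtained by giving $p$ a set $X$ of $2n^2$ new outputs that nobody reads. One can construct a Büchi automaton $\mathcal N$ with $\mathrm{poly}(n)$ states and an observer $\mathcal D$ with $2^{\mathrm{poly}(n)}$ states such that:*

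1. *If $\mathcal E$ is realizable in $\mathcal A$, then some implementation of $\mathcal A^X$ has no trace in $L(\mathcal N)$.*
2. *If a global system $\mathcal S$ of $\mathcal A^X$ has no trace in $L(\mathcal N)$, then $\mathcal S\times\mathcal D$, with $X$ erased, is the global system of an implementation of $\mathcal A$ that satisfies $\mathcal E$.*

*Proof.* Let $\tau=(q,q',b)\in Q\times Q\times\{0,1\}$. A *$\tau$-return at $s$* is a finite run from $q$ to $q'$ with the following properties. It starts at $s$ with $s$ in the register, it consists of steps and checks followed by one $\mathsf{eq}$, and it uses an accepting transition if $b=1$.

A return without steps is *idle*, and its existence depends only on $\mathrm{out}(s)$. Any other return follows a cycle $v$ at $s$. The letters of $v$ display the outputs of all states on that cycle. So there is a language $K_\tau$ of nonempty words such that a cycle carries a $\tau$-return exactly when it lies in $K_\tau$. An automaton with $O(n^2)$ states recognizes $K_\tau$ by simulating $\mathcal E$. It guesses in advance the control state reached by the last step, and evaluates the checks after that step on the first letter.

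Let $X$ contain one signal $x_\tau$ for each $\tau$. Let $\mathcal K$ accept a word if, for some $\tau$, its first letter lacks $x_\tau$ and erasing $X$ gives a word in $K_\tau$. Then, for any global system, having no cycle in $L(\mathcal K)$ means:

$$x_\tau\text{ is true at every state that has a non-idle }\tau\text{-return}. \tag{2}$$

Next, we define a plain automaton $\mathcal E^\flat$. It has an *anchored* and a *free* copy of $Q$ and starts in the anchored initial state.

- From both copies, the steps and checks of $\mathcal E$ lead to the free copy. Each $\mathsf{store}$ becomes a trivial check leading to the anchored copy. Acceptance is inherited, and the $\mathsf{eq}$ transitions are dropped.
- For each $\tau=(q,q',b)$, a check leads from the anchored $q$ to the anchored $q'$. We call it a *jump*. It is enabled if $x_\tau$ is true or the current output admits an idle $\tau$-return. It is accepting exactly if $b=1$.

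Let $\mathcal N$ be the union of $\mathcal K^\infty$ and the Büchi automaton for $\mathcal E^\flat$, and let $\mathcal D=\mathcal D_{\mathcal K}$.

For item 1, take an implementation satisfying $\mathcal E$. By Lemma 1, $p$ can output $x_\tau$ at exactly the states with a non-idle $\tau$-return. Then (2) holds, so no trace is in $L(\mathcal K^\infty)$ by Lemma 3.

Suppose that $\mathcal E^\flat$ has an error. Restore its $\mathsf{store}$ instructions and replace each jump by a corresponding return. Whenever the control state is anchored, the register holds the current state, so these returns can be executed. The result is an error of $\mathcal E$, a contradiction.

For item 2, Lemma 1 shows that $\mathcal S\times\mathcal D$ is a global system, and Lemma 3 shows that it satisfies (2). As it has the same traces as $\mathcal S$, the automaton $\mathcal E^\flat$ has no error on it.

Suppose that $\mathcal E$ has one. Cut this run after each $\mathsf{store}$ and each $\mathsf{eq}$. At the start of every piece, the register holds the current state. Each piece ending in $\mathsf{eq}$ is therefore a $\tau$-return, where we take $b=1$ exactly if it contains an accepting transition. By (2), we may replace it by a jump. The other pieces, including a possibly infinite last one, are copied. This gives an error of $\mathcal E^\flat$, a contradiction. ∎

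If $\mathcal A$ is weakly ordered, so is $\mathcal A^X$. Hence, Theorem 1 applies.

**Corollary 1.** *Synchronous realizability of one-register equality automata is decidable for weakly ordered architectures, and implementations can be constructed.*

**Corollary 2.** *For single-process architectures, given as part of the input, this problem is ExpTime-complete. A realizable automaton with $n$ states has an implementation with $2^{\mathrm{poly}(n)}$ states.*

*Proof.* Determinize $\mathcal N$ into a parity automaton with $2^{\mathrm{poly}(n)}$ states and $\mathrm{poly}(n)$ priorities [20]. As the process sees all remaining signals, avoiding $L(\mathcal N)$ is a parity game. It can be built and solved in exponential time, even with all letters listed explicitly. A positional winning strategy, multiplied by $\mathcal D$, has the claimed size.

Hardness holds for plain automata. Given observations as inputs and actions as outputs, they can guess a losing play of a reachability game with imperfect information, and solving such games is ExpTime-hard [3, 22]. ∎

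**Remark 1.** The exponential size of the observer cannot be avoided. For $n$ input letters, an automaton with $O(n)$ states forbids all cycles on which some letter occurs an odd number of times. Every finite-state behavior can be implemented in this way, by tracking parities. But within a bottom strongly connected component, two paths with the same endpoints must have the same parity vector, since one path closes both. Thus, $2^n$ states are necessary.

## 4 Asynchronous Distributed Synthesis

In the asynchronous model of [14], each process reads an additional environment signal $\mathit{sched}$ of its own, and must keep its state whenever that signal is false. With several processes, realizability is undecidable even for LTL [23]. We therefore consider one process. Although it cannot update an observer while it is not scheduled, the results above carry over.

**Theorem 3.** *Realizability of one-register equality automata by a single asynchronous process is ExpTime-complete. A realizable automaton with $n$ states has an implementation with $2^{\mathrm{poly}(n)}$ states.*

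*Proof.* An asynchronous machine is determined by its scheduled transitions. These form an arbitrary synchronous machine on the same states, without the signal $\mathit{sched}$. Replace every transition $\mathsf{step}\,\gamma$ by the two transitions

$$\mathsf{step}\,\{\sigma\setminus\{\mathit{sched}\}:\sigma\in\gamma,\ \mathit{sched}\in\sigma\}\qquad\text{and}\qquad\mathsf{check}\,\{\sigma\cap O:\sigma\in\gamma,\ \mathit{sched}\notin\sigma\},$$

both inheriting acceptance. Unscheduled edges are self-loops. So the new automaton has an error on the synchronous machine exactly when the old one has an error on the asynchronous machine, and the proof of Corollary 2 applies. For hardness, take a synchronous instance and allow only scheduled steps. ∎

Example 2 gives an application to the problem for which state-aware automata were introduced.

**Corollary 3.** *PROMPT-LTL assume-guarantee realizability by finite-state implementations is decidable for weakly ordered synchronous architectures. For a single process, synchronous or asynchronous, it is in 2ExpTime and doubly exponentially many states suffice.*

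## 5 Beyond One Register and Global Equality

All architectures in this section are synchronous.

In the undecidability proofs, we fix an environment output $a$ read by a process $p'$. Our automata only take steps on which all other environment outputs are false. Paths are then given by bit strings, and we write $s\cdot w$ for $w\in\{0,1\}^*$.

Two of the proofs use tilings. Let $T=\{1,\dots,m\}$ and $H,V\subseteq T^2$. A *periodic tiling* is a map $t\colon\mathbb Z_k^2\to T$, for some $k\ge1$, with $(t(i,j),t(i+1,j))\in H$ and $(t(i,j),t(i,j+1))\in V$ for all $i,j$. Its existence is undecidable [10].

For these two proofs, let $o$ be an output of $p'$. The *commands* are the four *moves* $\mathtt R=100$, $\mathtt L=101$, $\mathtt U=110$, $\mathtt D=111$ and the *probe* $\mathtt P=0^{3m}$. Number the letters on the path from $s$ along $\mathtt P$, starting at zero. We put $\mathrm{tile}(s)=c$ if $c\in T$ and $o$ occurs in letter $c$ and in no other. If there is no such $c$, then $\mathrm{tile}(s)$ is undefined.

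### 5.1 Local States

A process that misses a signal cannot prevent its own state from repeating around that signal. We use its state as a column index and let the missed signal advance the row.

**Lemma 4.** *Suppose that a process $p'$ has an output and reads an environment output $a$ that the process $p$ does not read. Then realizability is undecidable for one-register automata with the comparisons $\mathsf{eq}$ and $\mathsf{eq}^p$.*

*Proof.* Call a state a *grid state* if it is reached from $s^0$ by the commands $\mathtt R,\mathtt U,\mathtt P$. Write $s\sim s'$ if the two states have the same $p$-component. Consider these conditions on a grid state $s$:

1. $\mathrm{tile}(s)$ is defined, and no signal in $O$ occurs in the letters along $\mathtt R$ or $\mathtt U$ from $s$.
2. $(\mathrm{tile}(s),\mathrm{tile}(s\cdot\mathtt R))\in H$.
3. If $w\in\mathtt R^*$ and $s\cdot w\sim s$, then $\mathrm{tile}(s\cdot w)=\mathrm{tile}(s)$.
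4. If $w\in\mathtt R^*\mathtt U\mathtt R^*$ and $s\cdot w\sim s$, then $(\mathrm{tile}(s),\mathrm{tile}(s\cdot w))\in V$.

The automaton walks to a grid state $s$ and looks for a violation. It sees violations of condition 1 directly. For the others, it stores $s$, probes and remembers the tile, follows any sequence of the three commands, and tests $\mathsf{eq}$. It is now back at $s$. It follows $\mathtt R$ for condition 2, or follows $w$ and tests $\mathsf{eq}^p$ for conditions 3 and 4. Then it probes again and reports an error if the condition fails.

Every error is a real violation. Conversely, every violation at $s$ is found if $s$ lies in a bottom strongly connected component of the graph of grid states and commands, because then the automaton can return to $s$.

Suppose that $t$ is a tiling of $\mathbb Z_k^2$. Let both $p$ and $p'$ count steps modulo $3k$. All commands have length divisible by three, so at a grid state this counter is $3i$ for some $i\in\mathbb Z_k$. In addition, $p'$ parses the commands and counts the occurrences of $\mathtt U$ modulo $k$, which gives $j$. During a probe begun at $(i,j)$, it emits $o$ in letter $t(i,j)$. This is possible because the first bit identifies the probe and $t(i,j)\ge1$. No other output is ever true, and the remaining processes have one state. Since $s\sim s'$ implies equal columns $i$, all four conditions hold.

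Conversely, take an implementation without errors and a state $s$ in a bottom component as above. All four conditions hold throughout this component. By condition 1 and $a\notin I_p$, the process $p$ reads only the empty set during $\mathtt R$ and $\mathtt U$. Both moves therefore apply the same function $g$ to its state. After applying $\mathtt R$ often enough, we may assume that the $p$-component of $s$ lies on a cycle of $g$, say of length $\ell$. From then on, any $\ell$ consecutive moves restore the state of $p$.

Define

$$s_{i,j}=s\cdot(\mathtt R^{\ell-1}\mathtt U)^j\,\mathtt R^i\qquad\text{and}\qquad t(i,j)=\mathrm{tile}(s_{i,j}).$$

Condition 2 gives the horizontal constraints, and condition 3 gives $t(\ell,j)=t(0,j)$. For $0\le i<\ell$, the $\ell$ moves $\mathtt R^{\ell-1-i}\mathtt U\mathtt R^i$ lead from $s_{i,j}$ to $s_{i,j+1}$, so condition 4 gives the vertical constraints. Thus, $t$ tiles $\mathbb Z_\ell\times\mathbb N$. Two rows coincide, and repeating the part between them yields a periodic tiling. ∎

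**Theorem 4.** *Let $\mathcal A$ be a weakly ordered architecture in which every process has an output, and let $B$ be a set of processes. Realizability in $\mathcal A$ of one-register automata with the comparisons $\mathsf{eq}$ and $\mathsf{eq}^p$, for $p\in B$, is decidable if, and only if, every process in $B$ is best informed.*

*Proof.* If some $p\in B$ is not best informed, Lemma 4 applies.

Otherwise, let $\mathcal E'$ result from $\mathcal E$ by replacing every $\mathsf{eq}^p$ by $\mathsf{eq}$. Errors of $\mathcal E'$ are errors of $\mathcal E$, so if $\mathcal E$ is realizable, then so is $\mathcal E'$. Conversely, take an implementation satisfying $\mathcal E'$ and apply Lemma 1, with the trivial observer, to each $p\in B$. Afterwards $\mathsf{eq}^p$ and $\mathsf{eq}$ coincide, so $\mathcal E$ is satisfied. Corollary 1 decides realizability of $\mathcal E'$. ∎

If all processes read the same environment outputs, there is no fork: both senders would have to be the environment, which sends the same signals to everybody. Together with Lemma 4, this gives a classification without a hypothesis on forks.

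**Corollary 4.** *Let every process of $\mathcal A$ have an output. Realizability in $\mathcal A$ of one-register automata with global and all local equality tests is decidable if, and only if, all processes read the same environment outputs.*

The undecidable cases include the two-process pipeline. They also include a single process with an environment input and an output, extended by the coloring process of [14].

### 5.2 Disequality Tests

With $\mathsf{neq}$, a specification can force paths to close. This allows the familiar construction of a grid from commuting functions (see [12]).

**Theorem 5.** *If some process reads an environment output and has an output, then realizability is undecidable for one-register automata whose only comparison is $\mathsf{neq}$.*

*Proof.* Grid states are now those reached by all five commands. We require of each grid state $s$:

1. $\mathrm{tile}(s)$ is defined.
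2. $s\cdot w=s$ for all $w\in\{\mathtt P,\mathtt{RL},\mathtt{LR},\mathtt{UD},\mathtt{DU},\mathtt{RULD}\}$.
3. $(\mathrm{tile}(s),\mathrm{tile}(s\cdot\mathtt{PR}))\in H$ and $(\mathrm{tile}(s),\mathrm{tile}(s\cdot\mathtt{PU}))\in V$.

The automaton detects a violation of condition 2 by storing $s$, following $w$, and testing $\mathsf{neq}$. The other violations are visible on a single path.

Given a periodic tiling, let $p'$ keep a cell of $\mathbb Z_k^2$ and the part of the current command read so far. Moves update the cell, and probes display its tile. All other processes have one state. This implementation satisfies the conditions.

Conversely, condition 2 makes $\mathtt R$ and $\mathtt U$ commuting permutations of the finite set of grid states, and $\mathtt P$ the identity. Hence, $(i,j)\mapsto\mathrm{tile}(s^0\cdot\mathtt R^i\mathtt U^j)$ is a periodic tiling. ∎

### 5.3 Two Registers

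Two registers can serve as the two ends of a queue. Outputs play no role here.

**Theorem 6.** *If some process reads an environment output, then realizability is undecidable for two-register equality automata.*

*Proof.* Consider a deterministic queue machine with alphabet $\Gamma=\{1,\dots,m\}$ and nonempty initial queue $w_0$. Depending on its control state and the head of the queue, it either halts, or removes the head, appends a nonempty word, and changes its control state. Such machines simulate Turing machines by rotating the tape through the queue, so halting is undecidable. We encode $x\in\Gamma$ as $1^x0$ and identify words with their encodings.

The automaton follows arbitrary bits and then $00$, reaching a state $s$. It executes $\mathsf{store}_1$, follows $w_0$, and executes $\mathsf{store}_2$. It then performs any number of rounds, tracking the control state of the machine. In each round, it guesses a head $x$ on which the machine does not halt. Let $y$ be the word to be appended. The automaton

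- follows arbitrary bits, tests $\mathsf{eq}_1$, follows $x$, and executes $\mathsf{store}_1$; then it
- follows arbitrary bits, tests $\mathsf{eq}_2$, follows $y$, and executes $\mathsf{store}_2$.

After these rounds, the registers hold $s\cdot u$ and $s\cdot v$, where $u$ is the sequence of guesses and $v$ is $w_0$ followed by the appended words. Finally, the automaton follows some $z\in\Gamma^+$, tests $\mathsf{eq}_1$, and reports an error. This last test succeeds exactly if $s\cdot vz=s\cdot u$.

Suppose that the machine runs forever. Let $u_n,v_n$ be the words obtained from $n$ correct guesses. All of them are prefixes of one infinite word, and $|u_n|=n$. In any implementation, the automaton can choose $s$ in a bottom strongly connected component with respect to bit strings, where it can always return to the stored states. Choose $n$ such that $s\cdot u_{n'}=s\cdot u_n$ for infinitely many $n'$, and take such an $n'>|v_n|$. Then $u_{n'}=v_nz$ with $z$ nonempty, so there is an error.

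Now suppose that the machine halts after $t$ steps. Let $p'$ remember its last input bit and the first $(t+1)(m+1)$ bits read since the latest occurrence of $00$. Encoded nonempty words start with $1$ and do not contain $00$. So for $w\in\Gamma^*$, the state $s\cdot w$ determines the truncation of $w$ to $t+1$ letters.

It remains to show that $u$ and $vz$ have different truncations. Let $i$ be the length of the longest initial sequence of correct guesses. Then $i\le t$. As the queue is never empty, letter $i+1$ of $v$ exists and is the true head after $i$ steps. On the other hand, $u$ either has only $i$ letters or has a wrong guess as letter $i+1$. Hence, the last test always fails.

Thus, the automaton is realizable exactly if the machine halts. ∎

### 5.4 Pattern Tests

The last proof overwrites each register again and again while the other is in use. We now show that many states can be compared if this happens within a single test.

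A *pattern* $\pi$ is a finite, strongly connected directed multigraph with a root, whose edges are labeled by regular languages over $\Sigma$. It *holds at $s$* if its vertices can be mapped to states, with the root mapped to $s$, so that every edge is matched by a possibly empty path with a label in its language. The map need not be injective.

We add the instruction $\mathsf{match}\,\pi$, which is enabled if $\pi$ holds at the current state. An equality automaton with one extra register per vertex could execute it, by walking a closed tour through all edges and writing each register once.

A *cactus* is a multigraph built from one vertex by repeatedly attaching a directed cycle, possibly a loop, that shares exactly one vertex with the part built so far. The construction can be started at any vertex of the cactus, and subdividing an edge of a cactus gives a cactus. We will replace patterns by cacti, which can be checked one cycle at a time.

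A monoid is *equidivisible* if $xu=yw$ implies that, for some $z$, either $xz=y$ and $u=zw$, or $yz=x$ and $w=zu$. A *diagram* over a monoid is a finite multigraph with an element $x_i$ for each vertex $i$, and with labeled edges $(i,w,j)$ satisfying $x_iw=x_j$. A diagram $G'$ *generates* $G$ if it has the same vertices and elements $x_i$, and for each edge $(i,w,j)$ of $G$ it has a path from $i$ to $j$ with product $w$. This relation is transitive, and if $G$ is strongly connected, so is $G'$.

**Lemma 5.** *Over an equidivisible monoid, every strongly connected diagram is generated by a cactus.*

*Proof.* Take two edges $(i,u,t)$ and $(j,w,t)$ with $i,j\ne t$. As $x_iu=x_jw$, we have, up to symmetry, $x_iz=x_j$ and $u=zw$ for some $z$. To *fold* the edges, replace $(i,u,t)$ by $(i,z,j)$, as in a Nielsen transformation. The new diagram generates the old one.

We use induction on the number $d$ of vertices. For $d=1$, the diagram is a cactus. For $d\ge2$, enumerate the vertices as follows, starting with any $t_1$. Given $t_1,\dots,t_k$ with $k<d$, let $U$ be the set of remaining vertices. Fold edges from $U$ to $t_k$ until at most one is left. Let $t_{k+1}$ be its source, or any vertex of $U$ if there is no such edge.

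These folds and all later ones create only edges inside $U$. So, in the end, an edge from $t=t_d$ to $t_k$ with $k<d$ is possible only for $k=d-1$, and there is at most one. Now fold the edges that enter $t$ from other vertices until one is left. This does not affect the edges leaving $t$. By strong connectivity, apart from loops, $t$ has exactly one incoming edge $(i,u,t)$ and one outgoing edge $(t,w,j)$.

Delete $t$ and add the edge $(i,uw,j)$. By induction, a cactus generates the result. It has a path from $i$ to $j$ with labels $c_1,\dots,c_n$ and product $uw$. We may assume $n\ge1$ by adding a loop labeled $1$. Repeated use of equidivisibility gives an index $k$ and a factorization $c_k=c'c''$ with

$$u=c_1\cdots c_{k-1}c'\qquad\text{and}\qquad w=c''c_{k+1}\cdots c_n.$$

Subdivide the $k$-th edge of this path by $t$, with labels $c'$ and $c''$. The result is a diagram because $x_iu=x_t$. Restoring the loops at $t$ gives the required cactus. ∎

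We apply this lemma to the free profinite monoid $\widehat{\Sigma^*}$. It is a compact metrizable monoid in which $\Sigma^*$ is dense. Morphisms from $\Sigma^*$ to finite monoids extend continuously to it, and these extensions separate its points. Moreover, it is equidivisible [1, 13].

Fix a morphism $\mu$ to a finite monoid that recognizes all edge languages of $\pi$. A *cactus for $\pi$* is a pattern with the same vertices and root such that:

- its graph is a cactus, and each edge is labeled $\mu^{-1}(c)$ for some element $c$, called its *type*;
- no two loops at a vertex have the same type; and
- for each edge $(i,L,j)$ of $\pi$, it has a path from $i$ to $j$ whose product of types lies in $\mu(L)$.

There are finitely many cacti for $\pi$, and they can be computed. If one of them holds at a state, then so does $\pi$. The converse holds up to an observer.

**Lemma 6.** *For every global system $\mathcal S$ and pattern $\pi$, there is an observer $\mathcal D$ such that whenever $\pi$ holds at a state $(s,d)$ of $\mathcal S\times\mathcal D$, some cactus for $\pi$ holds at $s$ in $\mathcal S$.*

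*Proof.* Let $\mathcal D_n$ compute the images of its input under all morphisms to monoids with at most $n$ elements. Suppose that every $\mathcal D_n$ fails. Then infinitely many fail at the same state $s$. For each such $n$, take a match of $\pi$ in $\mathcal S\times\mathcal D_n$ that witnesses the failure. Choose words $x_{i,n}$ leading from the initial state to the images of the vertices $i$, and words $w_{e,n}$ matching the edges $e$.

Along a subsequence, these words converge to elements $x_i$ and $w_e$ of $\widehat{\Sigma^*}$. For an edge $e=(i,L,j)$, the words $x_{i,n}w_{e,n}$ and $x_{j,n}$ reach the same state of $\mathcal D_n$. Hence $x_iw_e=x_j$, and we have a diagram. By continuity, $\mu(w_e)\in\mu(L)$.

The action of words on $\mathcal S$ is a morphism to a finite monoid of partial functions, so it extends to $\widehat{\Sigma^*}$. Again by continuity, every $s_i=s^0\cdot x_i$ is defined, and it equals $s$ for the root.

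By Lemma 5, a cactus generates the diagram. Each of its edges $(i,z,j)$ satisfies $s_i\cdot z=s_j$. By density, some finite word has the same action and the same $\mu$-image as $z$. Assigning the type $\mu(z)$ to this edge and deleting duplicate loops yields a cactus for $\pi$ that holds at $s$, a contradiction. ∎

**Theorem 7.** *For weakly ordered architectures, synchronous realizability of one-register equality automata with pattern tests is decidable.*

*Proof.* As before, delete unread environment outputs, projecting them from the edge languages as well. Obtain $\mathcal E'$ from the given automaton $\mathcal E$ by replacing each $\mathsf{match}\,\pi$ by a choice among the cacti for $\pi$.

Every error of $\mathcal E'$ gives an error of $\mathcal E$. Conversely, let $\mathcal S$ satisfy $\mathcal E'$, and let $\mathcal D$ be the product of the observers that Lemma 6 provides for the patterns of $\mathcal E$. An error of $\mathcal E$ on $\mathcal S\times\mathcal D$ would project to an error of $\mathcal E'$ on $\mathcal S$. By Lemma 1, $\mathcal E$ is therefore realizable exactly if $\mathcal E'$ is.

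Build each cactus starting at its root. For each of its cycles $Z$, let $C_Z$ be the pattern rooted where $Z$ was attached, consisting of $Z$ and everything hanging from its other vertices. Give a best informed process a new output $y_Z$ that nobody reads.

Replace each cactus test by a check that $y_Z$ is true for all cycles $Z$ attached at the root. Then take the union with one more automaton for each $Z$. That automaton walks to a state where $y_Z$ is false, stores it, and follows words from the edge languages of $Z$ in order. At each inner vertex, it checks $y_{Z'}$ for all $Z'$ attached there. At the end, it tests $\mathsf{eq}$ and reports an error. The result is a one-register equality automaton $\mathcal E''$.

An implementation satisfying $\mathcal E'$ can, by Lemma 1, output $y_Z$ exactly where $C_Z$ holds. It then satisfies $\mathcal E''$. Conversely, in an implementation satisfying $\mathcal E''$, induction from the outermost cycles shows that $y_Z$ is true wherever $C_Z$ holds. Every error of $\mathcal E'$ would thus give one of $\mathcal E''$, so erasing the new outputs yields an implementation satisfying $\mathcal E'$. Finally, Corollary 1 decides realizability of $\mathcal E''$. ∎

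## 6 Conclusion

State-aware automata were introduced as a tool for bounded synthesis, but the kind used for PROMPT-LTL needs no bound in fork-free synchronous architectures or for a single asynchronous process. There, one register with global equality tests can be compiled into a condition on traces. If each process has an output and some process reads the environment, synchronous realizability becomes undecidable with a second register, with disequality tests, or with local tests on a process that is not best informed. The last case shows that information forks do not determine decidability once a specification can look inside the processes.

We leave open the complexity of realizability with pattern tests. Our proof uses compactness and gives no explicit bound on the size of the implementation. It would also be useful to find decidable classes of specifications that force states to coincide, such as undo laws without commutation.
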